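# On Learning Monotone Boolean Functions under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the distributions on $\{0,1\}^n$ under which monotone Boolean functions can be weakly learned from polynomially many examples. There is only one obstruction: learning fails exactly when removing a negligible amount of mass breaks the distribution into negligible, pairwise incomparable pieces. For every distribution far from this obstruction, a constant number of examples gives expected error $1/2-\Omega(1/\sqrt n)$. This is the rate that Blum, Burch, and Langford obtained for the uniform distribution, and we derive it from the structure theorem of Arora, Rao, and Vazirani. We also prove that our learning rule is nearly optimal for each individual distribution. Any inverse-polynomial advantage attainable with polynomially many membership queries is attained by the rule, to within an $O(\log n)$ factor, from polynomially many random examples. The results extend to all finite partial orders.

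## 1. Introduction

Order the bit vectors in $\{0,1\}^n$ by writing $x\le y$ when $x_i\le y_i$ for all $i$. A function $f:\{0,1\}^n\to\{-1,1\}$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. We study how well an unknown monotone function can be predicted on points drawn from a fixed, known distribution $D$, about which we assume nothing.

A *hypothesis* is a function $h$ with values in $[-1,1]$. Its *correlation* with the target is $\langle f,h\rangle=\mathbf E_{x\sim D}[f(x)h(x)]$. For a Boolean hypothesis, correlation $\gamma$ means error $1/2-\gamma/2$. Comparing $h$ with a uniformly random threshold in $[-1,1]$ makes it Boolean and preserves its expected correlation.

A learning algorithm may call $SAMPLE$, which returns $(x,f(x))$ for $x$ drawn from $D$. A stronger algorithm may call $MEMBER$, which evaluates $f$ at any requested point, even one outside the support of $D$. Since $D$ is known, $MEMBER$ can simulate $SAMPLE$. An algorithm *guarantees* correlation $\gamma$ if its expected correlation is at least $\gamma$ for every monotone target. (Repeating it and testing on fresh examples gives $\gamma/4$ with high probability, at polynomial cost.) *Weak learning* means guaranteeing $1/poly(n)$ with $poly(n)$ oracle calls. Our measure of cost is the number of calls, and we discuss running time in Section 3.3.

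Kearns, Li, and Valiant [14] showed that monotone functions are weakly learnable under the uniform distribution, with correlation $\Omega(1/n)$. Bshouty and Tamon [5] raised this to $\Omega((\log^2 n)/n)$. Blum, Burch, and Langford [3] reached $\Omega(1/\sqrt n)$ using just the two constants and the majority function. They also proved that polynomially many queries cannot beat $O((\log n)/\sqrt n)$, a bound that O'Donnell and Wimmer [15] later matched. All of these positive results rest on isoperimetric properties of the cube or its layers.

Kearns et al. also noted that their result fails for arbitrary distributions. If $D$ is uniform on the middle layer, for instance, every labeling of its support is monotone and nothing can be learned. Work between these two extremes has concentrated on special families, such as product distributions [5, 12] and Markov random fields [13]. There are also general theories of learning under a fixed distribution [2], of the sample size needed for weak learning [11], and of weak learning from statistical queries [4]. We know of no earlier result that identifies the distributions under which monotonicity helps.

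In this paper we identify them. Call two sets *incomparable* if no point of one lies above or below a point of the other. Define
$$\operatorname{sep}_\delta(D)=\min D(Z),$$
where the minimum is over partitions of the domain into a set $Z$ and pairwise incomparable *pieces* of mass at most $\delta$ each. The pieces can be labeled independently, so $s$ queries cannot guarantee correlation above $\operatorname{sep}_\delta(D)+2s\delta$. Our main theorem is a converse. For every $D$ and every $S\ge2$, a simple rule using $S$ random examples guarantees correlation
$$\Omega\!\left(\frac{\operatorname{sep}_{1/S}(D)}{\sqrt n\,\log S}\right).$$
Thus weak learning is possible if and only if $\operatorname{sep}_{1/q(n)}(D)\ge 1/q(n)$ for some polynomial $q$.

In particular, the rate $1/\sqrt n$ of [3] needs neither independence nor symmetry. The $\sqrt n$ appears only because the domain has $2^n$ points. The rate holds for every positively associated distribution. It also holds for the uniform distribution on an arbitrary 51% of the cube, whereas on a suitable third of the cube weak learning is impossible.

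Our second theorem says that the same rule is nearly the best possible for each distribution separately. If any algorithm guarantees correlation $\gamma$ with $s$ membership queries, then the rule guarantees $\Omega(\gamma/\log(2s/\gamma))$ from $O(s/\gamma)$ random examples. This extends to all distributions the optimality within a logarithmic factor that [3] established for the uniform one.

The proofs work for any partially ordered set $X$ with $N\ge2$ elements, so we give them in that form. For the cube, $\log N=n$. An *up-set* is a set closed under moving upward, and $A^\uparrow$ is the smallest up-set containing $A$. We write $\|\phi\|_1=\mathbf E_D|\phi|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Learning with a linear rule

A *linear rule* consists of a function $g:X\to[-1,1]$ and a symmetric function $Q:X\times X\to\mathbb R$, both chosen before any example is seen. From examples $x_1,\dots,x_S$ it forms
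$$p(x)=\frac1S\sum_{i=1}^S f(x_i)\,Q(x_i,x)$$
and outputs $h=(g+\operatorname{clip}(p))/2$, where $\operatorname{clip}$ truncates to $[-1,1]$. For the uniform distribution one may think of $g$ as the majority function and of $Q$ as the constant $1$, so that $p$ estimates the mean of $f$.

**Theorem 1** *For every distribution $D$ on $X$ and every integer $S\ge2$, some linear rule using $S$ examples guarantees correlation*
$$\Omega\!\left(\frac{\operatorname{sep}_{1/S}(D)}{\sqrt{\log N}\,\log S}\right).$$

The idea is that if no linear rule does well, then some random monotone function is nearly unbiased at most points and weakly correlated on most pairs of points. By monotonicity, two comparable points that are both nearly unbiased almost always get the same label. We therefore obtain a metric in which comparable points are near each other and typical points are far apart. Cutting along this metric breaks up the distribution.

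For a random monotone function $F$, define
$$m(x)=\mathbf E[F(x)],\qquad K(x,y)=\mathbf E[F(x)F(y)],\qquad d(x,y)=1-K(x,y).$$
Since $d(x,y)=\mathbf E|F(x)-F(y)|$, the function $d$ obeys the triangle inequality. Moreover,
$$d(x,y)=m(y)-m(x)\le |m(x)|+|m(y)|\qquad\text{whenever }x\le y. \tag{1}$$

Call a pair $(x,y)$ *close* if $K(x,y)>1/2$. We say that $F$ is a *$(v,S)$-witness* if $\|m\|_1\le v$ and there is a set $G$ with
$$D(X\setminus G)\le 4v,\qquad \Pr_{x,y\sim D}[\,x,y\in G\text{ and }(x,y)\text{ is close}\,]\le \frac{16v}{S}.$$
Here $x$ and $y$ are independent.

**Lemma 2** *For every $D$ and $S$ there is a number $v\ge0$ such that a $(v,S)$-witness exists and some linear rule using $S$ examples guarantees correlation $v/4$.*

To cut along $d$ we use the structure theorem behind the $O(\sqrt{\log N})$ approximation for sparsest cut.

**Lemma 3 (Arora, Rao, and Vazirani [1, Theorem 1])** *There is a constant $a>0$ with the following property. Let $u_1,\dots,u_M$ be unit vectors, not necessarily distinct, whose squared distances obey the triangle inequality and average at least $1/4$ over all $M^2$ ordered pairs. Then there are index sets $I,J$, each of size at least $aM$, such that $\|u_i-u_j\|^2\ge a/\sqrt{\log M}$ for all $i\in I$ and $j\in J$.*

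The next two lemmas apply it, first once and then recursively. The way we pass from separated sets to a set of deleted points follows the rounding of Feige, Hajiaghayi, and Lee for vertex separators [8].

**Lemma 4** *There is a constant $\beta>0$ with the following property. Let $F$ be a random monotone function. Let $U$ be a set of positive mass such that $d$ averages at least $1/4$ over two independent draws from $D$ conditioned on $U$. Then $U$ has a partition into sets $A,B,Z$, with $A$ and $B$ incomparable, such that*
$$D(A),\,D(B)\le(1-\beta)D(U),\qquad D(Z)\le O(\sqrt{\log N})\sum_{x\in U}D(x)\,|m(x)|.$$

**Lemma 5** *If $S\ge2$ and a $(v,S)$-witness exists, then $\operatorname{sep}_{1/S}(D)=O(v\sqrt{\log N}\,\log S)$.*

**Proof of Theorem 1.** Take the rule and the number $v$ from Lemma 2, and bound $v$ from below by Lemma 5. ∎

**Proof of Lemma 2.** We regard a symmetric function $Q$ on the support of $D$ as the operator $(Q\phi)(x)=\mathbf E_{y\sim D}[Q(x,y)\phi(y)]$ on $L^2(D)$. Then $\operatorname{tr}Q=\mathbf E_x[Q(x,x)]$ and $\operatorname{tr}Q^2=\mathbf E_{x,y}[Q(x,y)^2]$. We allow only those $Q$ whose eigenvalues lie in $[0,1]$, and extend them by zero outside the support.

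For $b=\pm1$ and any real $z$,
$$b\cdot\operatorname{clip}(z)\ge bz-z^2/4. \tag{2}$$
Indeed, the left side is at least $bz$ when $bz\le1$, and the right side never exceeds $1$.

Averaging over the examples gives $\mathbf E\langle f,p\rangle=\langle f,Qf\rangle$. Because $p(x)$ is a mean of $S$ independent terms,
$$\mathbf E\langle p,p\rangle\le\langle Qf,Qf\rangle+\frac{\operatorname{tr}Q^2}{S}\le\langle f,Qf\rangle+\frac{\operatorname{tr}Q^2}{S}.$$
By (2), the expected correlation of the rule with $f$ is therefore at least
$$\Pi(g,Q;f)=\frac12\langle f,g\rangle+\frac38\langle f,Qf\rangle-\frac{\operatorname{tr}Q^2}{8S}.$$

Now let $F$ be a random monotone function. Its operator $K$ is positive semidefinite, with eigenvalues $\lambda_j$, say. Put
$$v(F)=\|m\|_1+\sum_j\min\{\lambda_j,\,S\lambda_j^2\}.$$
Let $v$ be the minimum of this continuous quantity over all distributions of $F$.

Against a given $F$, choose $g=\operatorname{sign}(m)$. Let $Q$ have the eigenfunctions of $K$, with eigenvalues $q_j=\min\{1,S\lambda_j\}$. Since $q_j/S\le\lambda_j$,
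$$\mathbf E_F\,\Pi(g,Q;F)=\frac12\|m\|_1+\sum_j\left(\frac38q_j\lambda_j-\frac{q_j^2}{8S}\right)\ge\frac12\|m\|_1+\frac14\sum_jq_j\lambda_j\ge\frac v4 .$$
The expected payoff is continuous, concave in $(g,Q)$, and linear in the distribution of $F$. Both range over compact convex sets. By the minimax theorem [17], a single pair $(g,Q)$ satisfies
$$\Pi(g,Q;f)\ge v/4\qquad\text{for every monotone }f. \tag{3}$$
This is the required rule.

It remains to check that a minimizing $F$ is a witness. Clearly $\|m\|_1\le v$. Write $K=K'+K''$, where $K'$ is the part of the spectral decomposition with eigenvalues above $1/S$. The definition of $v$ gives
$$\mathbf E_x[K'(x,x)]\le v,\qquad \mathbf E_{x,y}[K''(x,y)^2]\le v/S.$$
Let $G$ consist of the points in the support with $K'(x,x)\le1/4$. Markov's inequality gives $D(X\setminus G)\le4v$. As $K'$ is positive semidefinite, $K'(x,y)\le1/4$ for all $x,y\in G$. A close pair in $G$ thus has $K''(x,y)>1/4$, and this happens with probability at most $16v/S$. ∎

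**Proof of Lemma 4.** The matrix $K$ is the Gram matrix of unit vectors $u_x$, and $\|u_x-u_y\|^2=2d(x,y)$. Let $\nu$ be $D$ conditioned on $U$. Form a list containing $\lfloor100N\nu(x)\rfloor$ copies of each $u_x$. Its length is between $99N$ and $100N$. Rounding down discards at most $0.02$ of the mass of $\nu\times\nu$, and $d\le2$. So the squared distances in the list average at least $2(1/4-0.04)>1/4$.

Lemma 3 now gives sets $U_0,U_1\subseteq U$, each of $\nu$-mass at least $\beta=0.99a$, whose distance under $d$ is at least
$$\Delta=\frac{a}{2\sqrt{\log(100N)}}.$$
Let $\phi(x)=\min_{z\in U_0}d(x,z)$, and choose $\theta$ uniformly from $(0,\Delta)$. Define
$$A=\{x\in U:\phi(x)+|m(x)|<\theta\},\qquad B=\{x\in U:\phi(x)-|m(x)|>\theta\},$$
and let $Z$ be the rest of $U$.

For $x\in A$ and $y\in B$, the triangle inequality gives
$$d(x,y)\ge\phi(y)-\phi(x)>|m(x)|+|m(y)|.$$
By (1), $x$ and $y$ are incomparable. The set $A$ misses $U_1$ and the set $B$ misses $U_0$, so each has mass at most $(1-\beta)D(U)$. Finally, a point $x$ lands in $Z$ with probability at most $2|m(x)|/\Delta$. Some value of $\theta$ therefore gives the stated bound on $D(Z)$. ∎

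**Proof of Lemma 5.** Delete $X\setminus G$, at a cost of at most $4v$. Starting with $U=G$, process each part $U$ by the first of these steps that applies.

1. If $D(U)\le1/S$, keep $U$ as a piece.
2. If close pairs make up more than half the mass of $U\times U$, delete $U$.
3. Otherwise $d$ averages at least $1/4$ on $U$. Apply Lemma 4, delete $Z$, and process $A$ and $B$.

The surviving pieces are pairwise incomparable, because any two were separated in some application of step 3.

The parts deleted in step 2 are disjoint subsets of $G$, each of mass above $1/S$. Summing over them,
$$\sum_U\frac{D(U)}{2S}\le\sum_U\frac{D(U)^2}{2}\le\frac{16v}{S}.$$
Their total mass is thus at most $32v$.

Each application of step 3 shrinks the mass by a factor of at least $1/(1-\beta)$, so the recursion has depth $O(\log S)$. The parts at a given depth are disjoint. Step 3 therefore deletes mass $O(\sqrt{\log N})\|m\|_1=O(v\sqrt{\log N})$ per depth. Adding the three costs proves the lemma. ∎

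## 3. Learning under associated and bounded distributions

In this section we apply these tools to two broad families of distributions, and then consider running time.

### 3.1. Associated distributions

A distribution $\nu$ is *positively associated* if $\nu(U\cap V)\ge\nu(U)\nu(V)$ for all up-sets $U$ and $V$. Examples include product distributions, ferromagnetic Ising models at any temperature [10], and the images of these under monotone maps [7].

The central result of [3] is that majority correlates with every balanced monotone function. Every positively associated distribution has its own counterpart of majority.

**Theorem 6** *If $D$ is positively associated, there is a monotone function $g:X\to[-1,1]$ such that every monotone Boolean function has correlation $\Omega(1/\sqrt{\log N})$ with $g$, with the constant $1$, or with the constant $-1$.*

**Proof.** The constants handle all $f$ with $|\mathbf E_Df|>1/2$. Let $\mathcal F$ be the set of remaining monotone functions, which we may assume is nonempty. For a random $F$ in $\mathcal F$, the function $\operatorname{sign}(m)$ is monotone and has expected correlation $\|m\|_1$ with $F$. By the minimax theorem, it suffices to show that $\|m\|_1=\Omega(1/\sqrt{\log N})$ for every such $F$.

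The average of $d$ over $D\times D$ is $1-\mathbf E_F[(\mathbf E_DF)^2]\ge3/4$. Apply Lemma 4 with $U=X$. Since $A$ and $B$ are incomparable, $A^\uparrow\cap B^\uparrow\subseteq Z$. Association gives $D(Z)\ge D(A)D(B)$. Both $D(A)$ and $D(B)$ are at least $\beta-D(Z)$, so $D(Z)\ge\beta^2/4$. The lemma also gives $D(Z)\le O(\sqrt{\log N})\|m\|_1$, which completes the proof. ∎

**Remark.** If the $n$ observed bits are monotone functions of hidden independent bits, the correlation is $\Omega(1/\sqrt n)$ no matter how many hidden bits there are.

### 3.2. Generalizations

A correlation of $1/\sqrt n$ with a fixed hypothesis can be erased by changing the distribution on $O(1/\sqrt n)$ of its mass. Learnability itself survives much larger changes.

**Theorem 7** *Suppose that $D(x)\le2(1-\epsilon)\nu(x)$ for all $x$, where $\nu$ is positively associated and $0<\epsilon\le1/2$. Then $\lceil2/\epsilon\rceil$ examples suffice to guarantee correlation*
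$$\Omega\!\left(\frac{\epsilon}{\log(1/\epsilon)\sqrt{\log N}}\right).$$

**Proof.** We use an argument of Seymour [16]. If $A$ and $B$ are incomparable, then $A\subseteq A^\uparrow\setminus B^\uparrow$. By association, $\nu(A)\le\nu(A^\uparrow)(1-\nu(B^\uparrow))$. Multiplying by the corresponding bound for $B$ gives $\nu(A)\nu(B)\le1/16$. Hence one of the two sets has $D$-mass at most $(1-\epsilon)/2$.

The pieces in a partition attaining $\operatorname{sep}_\delta(D)$ can be divided greedily into two groups whose masses differ by at most $\delta$. These groups are incomparable, so
$$\frac{1-\operatorname{sep}_\delta(D)-\delta}{2}\le\frac{1-\epsilon}{2}.$$
Thus $\operatorname{sep}_\delta(D)\ge\epsilon-\delta$. Apply Theorem 1 with $S=\lceil2/\epsilon\rceil$. ∎

Taking $\nu$ uniform gives the claim in the introduction about 51% of the cube.

### 3.3. Running time

The proofs of Lemmas 2, 4, and 5 use only the following properties of the pair $(m,K)$:

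- $m$ takes values in $[-1,1]$;
- $K$ is positive semidefinite with unit diagonal;
- $d=1-K$ obeys the triangle inequality;
- $d(x,y)=m(y)-m(x)$ whenever $x\le y$.

These are one semidefinite constraint and $O(N^3)$ linear constraints. We may let the adversary in Lemma 2 range over all pairs satisfying them, with payoff $\frac12\langle m,g\rangle+\frac38\operatorname{tr}(KQ)-\frac1{8S}\operatorname{tr}Q^2$. The resulting rule still satisfies Theorem 1, and convex programming finds it, to any desired accuracy, in time polynomial in the size of the table describing $D$.

On the cube this is $2^{O(n)}$ time. Exponential time cannot be avoided for general distributions, because a small hypothesis need not exist. We prove the following in the appendix.

**Lemma 8** *For all large $n$ there are a distribution $D$ on $\{0,1\}^n$ with $\operatorname{sep}_{1/8}(D)=\Omega(1)$ and a monotone function whose correlation with every circuit of size at most $2^{n/100}$ is at most $2^{-n/100}$.*

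## 4. Hardness of learning

We prove two limits on learning. Both allow membership queries and unlimited computation. Both use a device from [3]: the oracle is strengthened so that it reveals the random choices behind the target one at a time, stopping as soon as it can answer.

**Theorem 9** *For every $D$ and $\delta>0$, no algorithm making $s$ calls to $MEMBER$ guarantees correlation greater than $\operatorname{sep}_\delta(D)+2s\delta$.*

**Proof.** Take a partition attaining $\operatorname{sep}_\delta(D)$, and give the pieces independent uniform signs. Let $f(x)=1$ exactly when $x\ge y$ for some $y$ in a positive piece. This function is monotone, and on each piece it equals the sign of that piece.

Given a query $x$, the oracle scans the pieces that contain a point $y\le x$, revealing their signs until it finds a positive one. Each query reveals at most one new positive sign, and each newly revealed sign is positive with probability $1/2$. So at most $2s$ signs are revealed in expectation. The unrevealed signs remain uniform given everything the algorithm has seen. Only $Z$ and the revealed pieces can therefore contribute to the expected correlation. ∎

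The factor $\sqrt n$ between Theorems 1 and 9 is inherent, up to logarithms. The uniform distributions on a chain and on the cube both have $\operatorname{sep}_{1/4}\ge1/4$. Constant correlation is possible on the chain, while polynomially many queries give only $O((\log n)/\sqrt n)$ on the cube [3].

We can now state the characterization.

**Theorem 10** *For distributions $D_n$ on $\{0,1\}^n$, the following are equivalent.*

1. *Monotone functions are weakly learnable under $D_n$ using $MEMBER$.*
2. *There is a polynomial $q$ with $\operatorname{sep}_{1/q(n)}(D_n)\ge1/q(n)$.*
3. *There is a list of $poly(n)$ hypotheses such that every monotone function has correlation $1/poly(n)$ with one of them.*
4. *Monotone functions are weakly learnable under $D_n$ using $SAMPLE$.*

**Proof.** If $s$ queries guarantee correlation $\gamma$, then Theorem 9 gives $\operatorname{sep}_{\gamma/(4s)}(D_n)\ge\gamma/2$. Since $\operatorname{sep}_\delta$ can only grow as $\delta$ shrinks, statement 1 implies statement 2.

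Assume statement 2. By Lemma 5, inequality (3) holds with $S=poly(n)$ and with $\gamma=v/4$ at least $1/poly(n)$. That inequality forces $\operatorname{tr}Q^2\le8S$. It also forces every monotone $f$ to satisfy $\langle f,g\rangle\ge\gamma$ or $\langle f,Qf\rangle\ge\gamma$.

At most $k=32S/\gamma^2$ eigenvalues of $Q$ exceed $\gamma/2$. If $\langle f,Qf\rangle\ge\gamma$, the projection of $f$ on their eigenfunctions has squared norm at least $\gamma/2$. One of these unit eigenfunctions $\phi$ then has $|\langle f,\phi\rangle|\ge\rho$, where $\rho=\sqrt{\gamma/(2k)}$. By (2), one of $\operatorname{clip}(\pm\rho\phi)$ has correlation at least $3\rho^2/4$ with $f$. These functions, together with $g$, form the list in statement 3.

Testing the list on a sample gives statement 4, which implies statement 1. ∎

Theorem 9 also shows that the constant $2$ in Theorem 7 cannot be replaced by any constant above $e$. We use the regions where exactly one term of a random DNF is satisfied, as is done in monotonicity testing [6].

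**Corollary 11** *Some set containing at least a $1/e-o(1)$ fraction of $\{0,1\}^n$ has the following property. Under the uniform distribution on it, with $t=\lfloor n^{1/3}\rfloor$, no algorithm making $2^{t/2}$ queries guarantees correlation above $6\cdot2^{-t/2}$.*

**Proof.** Choose $2^t$ independent random conjunctions of $t$ distinct variables. A point whose weight is within $n^{0.6}$ of $n/2$ satisfies each of them with probability $(1+o(1))2^{-t}$. It therefore satisfies exactly one with probability $1/e+o(1)$. Fix a choice for which at least a $1/e-o(1)$ fraction of the cube satisfies exactly one, and group those points by the conjunction they satisfy. The groups are pairwise incomparable, and for large $n$ each has relative mass at most $3\cdot2^{-t}$. Apply Theorem 9. ∎

Our last result compares the linear rule directly with the best possible algorithm, and loses no factor of $\sqrt{\log N}$.

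**Theorem 12** *Suppose that some algorithm making $s\ge1$ calls to $MEMBER$ guarantees correlation $\gamma>0$ under $D$. Then, for some $S=O(s/\gamma)$, the linear rule of Lemma 2 guarantees correlation $\Omega(\gamma/\log(2s/\gamma))$ from $S$ random examples.*

**Proof.** We show that if $S\ge2$ and a $(v,S)$-witness exists, then
$$\gamma\le C\,(v\log S+s/S) \tag{4}$$
for an absolute constant $C\ge1$. Taking $S=\lceil2Cs/\gamma\rceil$ in Lemma 2 then gives $v\ge\gamma/(2C\log S)$, as required.

The witness $F$ controls only pairs of points, and it may well be easy to learn. We make it hard by using copies of $F$ as the variables of a random DNF of the kind studied by Talagrand [18] and in [3]. (See [9] for another use of monotone composition to amplify hardness of learning.)

Put $t=\lceil7\ln S\rceil$, so that $(3/4)^t\le S^{-2}$. With $G$ the set belonging to the witness, let
$$H=\{x\in G:|m(x)|\le1/t\}.$$
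By Markov's inequality, $D(X\setminus H)\le(4+t)v$.

For independent copies $F_1,\dots,F_t$ of $F$, the set on which they all equal $1$ is a random up-set. Give each up-set $T$ the *weight* $w(T)$, defined as $2^t$ times the probability that this random set equals $T$. Then
$$\sum_{T\ni x}w(T)=(1+m(x))^t,\qquad \sum_{T\ni x,y}w(T)=\left(\frac{1+m(x)+m(y)+K(x,y)}{2}\right)^{t}. \tag{5}$$

Call $T$ *light* if $D(T\cap H)\le1/S$, and *heavy* otherwise. Include each light set independently with probability $1-2^{-w(T)}$. The target $f$ equals $1$ on the union of the included sets and $-1$ elsewhere, so it is monotone.

**Claim 1** $\displaystyle\sum_{T\text{ heavy}}w(T)\,D(T\cap H)\le44v+4/S.$

**Proof.** For $x,y\in H$, the second sum in (5) is at most $(1+1/t)^t\le e$. If $(x,y)$ is not close, it is at most $(3/4+1/t)^t\le e^{4/3}(3/4)^t\le4/S^2$. Summing over $x,y\in H$ with weights $D(x)D(y)$ gives
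$$\sum_Tw(T)\,D(T\cap H)^2\le\frac{16ev}{S}+\frac4{S^2}.$$
A heavy set has $D(T\cap H)\le S\cdot D(T\cap H)^2$, and $16e<44$. ∎

**Claim 2** $\displaystyle\sum_{x\in H}D(x)\,\bigl|\mathbf E[f(x)]\bigr|\le(2et+88)v+8/S.$

**Proof.** Let $W(x)$ be the total weight of the light sets containing $x$. Then $\Pr[f(x)=-1]=2^{-W(x)}$. Since $W(x)\ge0$,
$$\bigl|\mathbf E[f(x)]\bigr|=\bigl|1-2^{1-W(x)}\bigr|\le2\,|W(x)-1|.$$
For $x\in H$ we have $|(1+m(x))^t-1|\le et\,|m(x)|$. So by (5),
$$|W(x)-1|\le et\,|m(x)|+\sum_{T\ni x,\ T\text{ heavy}}w(T).$$
Sum over $H$ with weights $D(x)$, and use $\|m\|_1\le v$ and Claim 1. ∎

Given a query $y$, let the oracle scan the light sets containing $y$ in a fixed order. It reveals whether each is included, and stops at the first one that is. This determines $f(y)$. After the algorithm outputs $h$, form a second function $f'$ by redrawing the inclusion decisions of all revealed sets and keeping the others.

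**Claim 3** *The function $f'$ has the same distribution as $f$ and is independent of $h$. The expected mass of the points of $H$ where $f\ne f'$ is at most $2s/S$.*

**Proof.** Condition on the algorithm's random choices and on everything revealed. The unrevealed decisions are still independent with their original probabilities, and so are the redrawn ones. This proves the first statement.

At most $s$ revealed sets are included in $f$, one per query. Whether a set gets revealed does not depend on its own decision. Hence the expected number of revealed sets included in $f'$ equals the expected number included in $f$. The two functions can differ only on these sets, which number at most $2s$ in expectation. Each is light, and so covers mass at most $1/S$ within $H$. ∎

We now bound the expected correlation. Points outside $H$ contribute at most $(4+t)v$. Within $H$, replacing $f$ by $f'$ changes the expectation by at most $4s/S$. Since $f'$ is independent of $h$, Claim 2 bounds what remains. Therefore
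$$\gamma\le\mathbf E\langle f,h\rangle\le(4+t)v+\frac{4s}{S}+(2et+88)v+\frac8S,$$
which proves (4). ∎

**Remark.** Under the uniform distribution on the cube, a random single-variable function is a $(1/\sqrt n,S)$-witness for all $S\le e^{n/8}/\sqrt n$, by Hoeffding's inequality. With $S=\lceil s\sqrt n\rceil$, inequality (4) recovers the bound $O(\log(sn)/\sqrt n)$ of [3].

## 5. Conclusions

Monotone functions are weakly learnable under a distribution exactly when it cannot be broken, at negligible cost, into negligible incomparable pieces. Whenever they are weakly learnable, a linear rule applied to random examples comes within an $O(\log n)$ factor of the best correlation available from polynomially many membership queries.

Two quantitative questions remain. We do not know whether the logarithmic factors in Theorems 1 and 12 are needed. Also, Theorem 7 and Corollary 11 show that the largest density bound, relative to the uniform distribution, that ensures weak learnability lies between $2$ and $e$. By Theorem 10, finding its exact value is an extremal problem about incomparable families of sets.

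The main open problem concerns computation. Lemma 8 rules out time polynomial in $n$ for arbitrary distributions, but its example has no short description. It would be interesting to know whether correlation $\Omega(1/\sqrt n)$ is attainable in polynomial time under every efficiently samplable, positively associated distribution.

## Appendix

**Proof of Lemma 8.** Take two copies of a 3-regular expander on $M=2^{\lceil n/20\rceil}$ vertices. Thus, for a constant $\eta>0$, at least $\eta|V|$ edges leave any set $V$ of at most $M/2$ vertices in one copy. Give each vertex an independent uniform $n$-bit string, and give each edge the bitwise OR of the strings of its endpoints. Let $D$ assign mass $1/(4M)$ for each vertex and $1/(6M)$ for each edge to the corresponding string.

We first bound $\operatorname{sep}_{1/8}(D)$. Fix an admissible partition and one copy of the graph. Suppose that $z_1$ of its vertices and $z_2$ of its edges have their strings in $Z$. Each piece contains at most $M/2$ vertices. Consider an edge leaving the vertex set of a piece. Its other endpoint lies in $Z$ or in another piece. In the second case the edge is comparable to points of two different pieces, so it lies in $Z$ itself. Hence
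$$\eta(M-z_1)\le3z_1+2z_2,$$
which gives $D(Z)=\Omega(1)$.

If a string of one copy lies below a string of the other, then some vertex string of the first lies below some edge string of the second. This has probability at most $3M^2(7/8)^n=o(1)$. Otherwise the copies are incomparable, and there is a monotone $f$ equal to $1$ on the first copy and $-1$ on the second.

For a fixed circuit $h$, let $Y_h$ be the mass-weighted sum of $h$ over the first copy minus the same sum over the second. When the copies are incomparable, $Y_h=\langle f,h\rangle$. By symmetry $\mathbf E[Y_h]=0$. Changing one of the $2M$ vertex strings changes $Y_h$ by at most $3/(2M)$. The bounded differences inequality gives
$$\Pr[Y_h>M^{-1/4}]\le\exp(-\Omega(\sqrt M)).$$
There are only $\exp(O(n2^{n/100}))$ circuits of size at most $2^{n/100}$. So for some choice of strings the copies are incomparable and every such circuit has correlation at most $M^{-1/4}\le2^{-n/100}$ with $f$. ∎
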